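# Optimal automaton size for approximate equilibria in discounted repeated games

Claude

*Autonomous unpublished manuscript*

**Keywords:** Repeated games; Subgame-perfect equilibria; Automaton; Public correlation; Lower bounds

**Abstract.** Every subgame-perfect equilibrium payoff of an $n$-player discounted repeated game can be approximated by a subgame-perfect $\epsilon$-equilibrium with $O(\epsilon^{-n})$ automaton states. This is also the size bound for the automata built by the hypercube algorithm of Burkov and Chaib-draa. We prove that the exponent $n$ is optimal for automata with mixed actions and deterministic transitions. For every $n\ge2$ and every discount factor in $(0,1)$, we construct one finite game whose best equilibrium pays 1 to each player. For small $\epsilon$, an $\epsilon$-equilibrium automaton for this game either pays $O(\epsilon)$ to everybody or makes each player use $\Omega(\epsilon^{-n})$ different mixed actions. Every exponent in $(0,n]$ is the exact exponent of some game. We then allow public correlation and show that the optimal worst-case exponent becomes exactly $(n-1)/2$. Throughout, the game and the discount factor are fixed while $\epsilon$ tends to zero.

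## 1. Introduction

An equilibrium of a repeated game can be used by an artificial agent only if it fits in the agent's memory. The usual measure of this memory is the number of states of an automaton implementing the strategy. Kalai and Stanford [1] proved that finitely many states suffice to approximate any subgame-perfect equilibrium (SPE) payoff, provided that deviation gains of at most $\epsilon$ are tolerated.

Burkov and Chaib-draa [2] made this approach algorithmic. Their algorithm, ASPEQ, cuts the payoff space into hypercubes, discards those that cannot be supported, and turns the others into automaton states. Their analysis calls for a side length of order $\epsilon(1-\gamma)$, where $\gamma$ is the discount factor. With $n$ players this gives $O(\epsilon^{-n})$ states. Their extension with public correlation, which is meant to cover all SPE payoffs, uses the same grid. They identify the growth of this grid as a main drawback and ask for a more economical method.

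Payoff sets are also discretized, by grids or polytopes, in [3–6]. These algorithms do not tell us how large an equilibrium automaton must be. The closest structural results concern pure strategies with public correlation. In that setting, Abreu and Sannikov [7] showed that the two-player payoff set has at most $3|A|$ extreme points, where $A$ is the set of action profiles, so a constant number of states suffices. Abreu, Brooks and Sannikov [8] gave a three-player example with infinitely many extreme points. Memory lower bounds are known for other models, including zero-sum stochastic games [9,10] and discounted-sum automata [11]. We know of no earlier lower bound polynomial in $1/\epsilon$ for a fixed repeated game at a fixed discount factor.

In this paper, we determine the worst-case exponent with and without public correlation. Without it, $\Theta(\epsilon^{-n})$ states are necessary and sufficient, so no method that covers all SPE payoffs can improve on the exponent of the grid. With it, the answer is $\Theta(\epsilon^{-(n-1)/2})$. Both statements hold for every $n\ge 2$ and every fixed $\gamma\in(0,1)$. The upper bounds combine known tools. Our contribution is the two lower bounds, Theorems 2 and 3.

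## 2. Example and motivation

Consider the following prisoner's dilemma with $\gamma=1/3$.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $2,\,2$ | $-1,\,3$ |
| $D$ | $3,\,-1$ | $0,\,0$ |

Grim trigger attains $(2,2)$ with two states, however fine the grid is. Counting hypercubes therefore proves no lower bound. We need a game in which every worthwhile equilibrium has to visit a constant fraction of them.

The same example shows how to restrict the players' freedom. Suppose that all continuation payoffs are known to lie in $[0,2]$, and that Player 2 currently cooperates with probability $x$. By defecting, Player 1 secures $\frac23\cdot3x=2x$. By cooperating, she obtains at most $\frac23(3x-1)+\frac13\cdot2=2x$. So, if she cooperates with positive probability, her payoff is exactly $2x$. The opponent's mixed action stores her payoff, and her indifference determines her expected continuation payoff after each action that she uses.

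We will use this mechanism to force a state that stores $x$ to have successors that store $x/2$ and $(x+1)/2$. These maps are contractions, so errors of order $\epsilon$ do not accumulate, and the stored numbers become $O(\epsilon)$-dense in $[0,1]$. There are two difficulties. All unintended ways of playing must be excluded. Moreover, indifference controls only averages of continuation payoffs, whereas we must control individual successors.

Several ingredients have precedents. Setting a player's payoff through the opponent's mixture is the idea behind belief-free equilibria [12,13], and related constructions for perfect monitoring appear in [14]. Storing numbers in mixed actions is standard in hardness proofs for stage-games [15]. The contraction argument comes from the theory of self-similar sets [16].

## 3. Definitions

**Repeated games.** There are $n\ge2$ players. Player $i$ has a finite action set $A_i$ and a payoff function $r_i$ on $A=\times_iA_i$. Functions of pure actions are extended to independent mixed actions by taking expectations. Conversely, a function that is affine in each player's mixed action is such an extension. Realized actions are observed, and mixtures are not. Player $i$ maximizes the expectation of $(1-\gamma)\sum_{t\ge0}\gamma^tr_i(a^t)$, where $\gamma\in(0,1)$. Under *public correlation*, a uniformly distributed public signal is observed at the start of every period.

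**Automata.** An automaton $(Q,q^0,f,\tau)$ has a finite or countable set $Q$ of publicly observed states. In state $q$, player $i$ uses the mixed action $f_i(q)$. After the action profile $a$, the next state is $\tau(q,a)$. In a *deterministic* automaton, $q^0$ and $\tau(q,a)$ are states. In a *correlated* automaton, they may be lotteries on $Q$. States that no history can reach are discarded. Any strategy profile without public correlation is a deterministic automaton whose states are the histories.

Let $v(q)$ be the payoff profile obtained from state $q$, and let $w(q,a)$ be the mean of $v$ under $\tau(q,a)$. The value of action $a_i$ is
$$V_i(q,a_i)=(1-\gamma)r_i(a_i,f_{-i}(q))+\gamma w_i(q,a_i,f_{-i}(q)).$$

**Approximate equilibria.** An automaton is a *subgame-perfect $\epsilon$-equilibrium* (SP$\epsilon$E) if, from every state $q$, no strategy gives any player $i$ more than $v_i(q)+\epsilon$. In that case,
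$$\text{the numbers } v_i(q)+\epsilon-V_i(q,a_i)\text{ are nonnegative, and their mean under } f_i(q)\text{ is }\epsilon. \tag{1}$$

**Notation.** We write $\mathbf 1=(1,\dots,1)$. Distances are in the maximum norm $\|\cdot\|$, and $|x|$ is the Euclidean norm of a vector $x$. Player indices are taken modulo $n$. In estimates involving $\epsilon$, the implied constants depend on the game and on $\gamma$, but never on the automaton or the state. In the lower bound proofs, $\epsilon$ is assumed to be sufficiently small in the same sense.

## 4. Self-generation and rounding

A payoff profile $y$ is *enforced* by a mixed action profile $\alpha$ and continuation payoffs $w:A\to\mathbb R^n$ if
$$y=(1-\gamma)r(\alpha)+\gamma w(\alpha),\qquad y_i\ge(1-\gamma)r_i(a_i,\alpha_{-i})+\gamma w_i(a_i,\alpha_{-i})\quad\text{for all } i,a_i.$$

Let $U$ be the set of SPE payoff profiles. Every point of $U$ is enforced with continuation payoffs in $U$ [17,18]. Under public correlation, let $U$ instead be the set of SPE payoff profiles evaluated after the signal is seen. Every point of $U$ is then enforced with continuation payoffs in the closed convex hull $\overline{\mathrm{co}}\,U$, which contains all SPE payoffs.

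**Theorem 1.** *Let $R$ be the difference between the largest and smallest stage payoffs, and let $T=1+R/(\epsilon(1-\gamma))$.*

1. *Every SPE payoff is within $\epsilon$ of the payoff of a deterministic SP$\epsilon$E with at most $(2T)^n$ states.*
2. *Every SPE payoff under public correlation is within $\epsilon$ of the payoff of a correlated SP$\epsilon$E with at most $c_nT^{(n-1)/2}$ states, where $c_n$ depends only on $n$.*

The first part is the argument of [1,2]. Both parts follow from one lemma.

**Lemma 1.** *Let $\eta=\epsilon(1-\gamma)/2$. Suppose that every point $y$ of a finite set $Y$ is enforced with continuation payoffs within $\eta$ of $Y$ (respectively, of $\mathrm{co}\,Y$). Then every point within $\eta$ of $Y$ (respectively, of $\mathrm{co}\,Y$) is within $\epsilon$ of the payoff of a deterministic (respectively, correlated) SP$\epsilon$E with at most $|Y|$ states.*

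**Proof.** In state $y$, play the profile that enforces $y$. Replace each continuation payoff by a point of $Y$, or by a lottery on $Y$, whose mean is within $\eta$ of it. The number $D=\max_y\|v(y)-y\|$ satisfies $D\le\gamma(D+\eta)$.

Let $b_i(y)$ be player $i$'s best-response value from state $y$. By the Bellman equation, $D'=\max_{i,y}(b_i(y)-y_i)$ satisfies $D'\le\gamma(D'+\eta)$. Hence $D,D'\le\gamma\epsilon/2$, and no deviation gains more than $\epsilon$. A suitable initial state or lottery misses the target payoff by at most $\eta+D\le\epsilon$. □

**Proof of Theorem 1.** For the first part, take one point of $U$ from each hypercube of a grid of side $\eta$ that meets $U$.

For the second part, we use the theorem of Bronshtein and Ivanov [19]: for $0<\xi\le1$, a compact convex subset of the unit ball of $\mathbb R^n$ is within Hausdorff distance $\xi$ of a polytope with $O_n(\xi^{-(n-1)/2})$ vertices. After rescaling, apply it to $\overline{\mathrm{co}}\,U$ with accuracy $\eta/3$. By Carathéodory's theorem, each vertex is within $\eta/2$ of a convex combination of $n+1$ points of $U$. Let $Y$ consist of all these points. Then $\overline{\mathrm{co}}\,U$ lies within $\eta$ of $\mathrm{co}\,Y$, and Lemma 1 applies. □

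## 5. Repeated games that require large automata

We first describe a general way of assembling a stage-game from components called modes. We then choose the modes and analyze the resulting game.

### 5.1. The basic structure of the stage-game

A *mode* $k$ specifies four objects for each player $i$:

- a finite set $A_i^k$ of *regular actions*, containing an *anchor* $\star$;
- a *promise* $\varphi_i^k:A_{-i}^k\to\mathbb R$;
- a *requirement* $\psi_i^k:A^k\to\mathbb R$, with $\psi_i^k(\star,\cdot)\equiv1$;
- a finite set $G_i^k$ of *tests* $g:A_{-i}^k\to\mathbb R$.

Here $A^k=\times_iA_i^k$, and the first argument of $\psi_i^k$ is player $i$'s own action. The promise is intended to be her payoff. The requirement is intended to be her expected continuation payoff after each regular action.

A profile $\alpha\in\times_i\Delta(A_i^k)$ is *admissible* if $g(\alpha_{-i})\le0$ for all $i$ and all $g\in G_i^k$. An equality can be imposed by two tests. We require every admissible $\alpha$ to have full support and to satisfy $\varphi^k(\alpha)\in[0,1]^n$. We always add the tests $0$ and $\varphi_i^k-1$ to $G_i^k$, which does not change the admissible profiles.

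Given finitely many modes, let $A_i$ be the disjoint union of all sets $A_i^k$, all sets $G_i^k$, and an *idle* action $\bot$. For positive constants $H$ and $\Lambda$, to be chosen in Lemma 3, define
$$(1-\gamma)r_i(a)=\begin{cases}
0 & a_i=\bot,\\
\varphi_i^k(a_{-i})-\gamma\psi_i^k(a_i,a_{-i}) & a_i\in A_i^k,\ a_{-i}\in A_{-i}^k,\\
\varphi_i^k(a_{-i})+Hg(a_{-i}) & a_i=g\in G_i^k,\ a_{-i}\in A_{-i}^k,\\
-2\Lambda & a_i\in A_i^k,\ a_{-i}\notin A_{-i}^k,\\
-\Lambda & a_i\in G_i^k,\ a_{-i}\notin A_{-i}^k.
\end{cases}\tag{2}$$
We omit the superscript $k$ when the mode is clear.

### 5.2. The modes

Fix $d\in(0,n]$ and put $\rho=2^{-n/d}\le1/2$. For $b\in\{0,1\}$, define
$$h_b(t)=\rho t+(1-\rho)b,\qquad F_b(x_1,\dots,x_n)=(h_b(x_n),x_1,\dots,x_{n-1}).$$
Let $C\subseteq[0,1]$ be the nonempty compact set with $C=h_0(C)\cup h_1(C)$. For $d=n$, it is the whole interval. Covering $C^n$ takes $\Theta(\eta^{-d})$ hypercubes of side $\eta$.

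Put $L=2n+2$ and $\delta=(1-\gamma)/(2L)$. The *loss* of a payoff profile $v$ is $(\mathbf 1-v)/\delta$. For $j=0,\dots,n$, let $L_j=L+2j$, and call the interval $[L_j,L_j+1]$ *level $j$*. The levels lie in $[L,2L-1]$, and distinct levels are at distance at least 1.

Each mode has a parameter $x\in[0,1]^s$, a loss $\lambda(x)$, and some *branches* $\beta$ with target losses $\mu^\beta(x)$. They are listed in Table 1, where $j\in\{1,\dots,n\}$ and $b\in\{0,1\}$.

**Table 1.** The modes of the game $\Gamma_d$.

| Mode | $s$ | Loss $\lambda(x)$ | Branches and targets |
|---|---|---|---|
| Top | $1$ | $0$ | one branch: $L_0\mathbf 1$ |
| Main | $n$ | $L_0\mathbf 1+x$ | two *moves* $b$: $L_0\mathbf 1+F_b(x)$; $n$ *links* $j$: $(L_j+x_j)\mathbf 1$ |
| Comparison $(j,b)$ | $1$ | $(L_j+h_b(x))\mathbf 1$ | one branch: $(L_j+x)\mathbf 1$ |

In each mode, a player's regular actions are the branches, $s$ coding actions $e_1,\dots,e_s$, and the anchor. Let $p=1/(3n+3)$. Player $i$ reads her own copy of the parameter from the next player's mixed action:
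$$x^i=\big(\alpha_{i+1}(e_j)/p-1\big)_{j\le s}.$$
Her tests state that $x^i\in[0,1]^s$ and that $\alpha_{i+1}(\beta)=p$ for every branch $\beta$. Thus every regular action has probability at least $p$ in an admissible profile. Finally, put
$$\varphi_i=1-\delta\lambda_i(x^i),\qquad \psi_i(\beta,\cdot)=1-\delta p^{n-1}\mu_i^\beta(x^i),\qquad \psi_i(e_j,\cdot)=\psi_i(\star,\cdot)=1.$$
These functions are affine in $\alpha_{i+1}$, so (2) defines a finite game $\Gamma_d$.

### 5.3. Theoretical analysis

**Theorem 2 (The main theorem).** *For every $n\ge2$, $\gamma\in(0,1)$ and $d\in(0,n]$, the game $\Gamma_d$ has $O(n)$ actions per player, and there are $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$:*

1. *$\mathbf 1$ is an SPE payoff, and no SPE pays any player more than 1;*
2. *in every deterministic SP$\epsilon$E that pays some player more than $\epsilon/(1-\gamma)$, each player uses at least $c\,\epsilon^{-d}$ different mixed actions;*
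3. *some deterministic SP$\epsilon$E with $O(\epsilon^{-d})$ states has a payoff within $\epsilon$ of $\mathbf 1$.*

Part 2 bounds the number of states of the joint automaton. It also bounds the number of distinct continuation strategies of each single player, which is the complexity measure of [1]. Giving each player a separate deterministic automaton therefore does not help.

The proof uses six lemmas. The first four do not depend on the choice of modes and will be used again in Section 6.

**Lemma 2.** *Consider an automaton for the game (2) with an absorbing state $q_\bot$ in which everybody plays $\bot$. Suppose that every other state $q$ plays an admissible profile of some mode $k$ and moves to $q_\bot$ after any profile outside $A^k$. Put $y(q)=\varphi^k(f(q))$ and $y(q_\bot)=0$. Suppose that, when player $i$ plays a regular action $a_i$ in such a state $q$, the expectation of $y_i$ at the next state is $\psi_i^k(a_i,f_{-i}(q))$. Then $v=y$, and the automaton is an SPE.*

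**Proof.** Evaluate continuations by $y$. In a state $q\neq q_\bot$, each regular action of the current mode is worth $\varphi_i-\gamma\psi_i+\gamma\psi_i=y_i(q)$. A test of that mode is worth $\varphi_i+Hg\le y_i(q)$. Any other action is worth at most $0\le y_i(q)$. In $q_\bot$, every deviation has a negative value. Hence $y$ is the unique bounded solution of the payoff recursion, and the one-stage deviation principle applies. □

The next lemma is an approximate converse.

**Lemma 3.** *The constants $H$ and $\Lambda$ can be chosen so that the following holds for every correlated or deterministic SP$\epsilon$E. All states satisfy $-\epsilon\le v_i(q)\le1+O(\epsilon)$. Each state is either* idle*, in which case*
$$v(q)=\gamma w(q,\bot,\dots,\bot)+O(\epsilon),$$
*or* active *in some mode $k$. For an active state, there is $\alpha\in\times_i\Delta(A_i^k)$, with all probabilities bounded below by a positive constant, such that*

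*(a) $f(q)=\alpha+O(\epsilon)$, and $g(\alpha_{-i})\le O(\epsilon)$ for all $i$ and $g\in G_i^k$;*

*(b) $v(q)=\varphi(\alpha)+O(\epsilon)$;*

*(c) $w_i(q,a_i,\alpha_{-i})=\psi_i(a_i,\alpha_{-i})+O(\epsilon)$ for all $i$ and $a_i\in A_i^k$.*

*If all states are idle, then all payoffs are at most $\epsilon/(1-\gamma)$.*

**Proof.** *Choice of constants.* Let $B\ge1$ bound $|\varphi_i^k|+|\psi_i^k|$ for all $i$ and $k$, and put $B'=(B+1)/(1-\gamma)$. Admissible profiles have full support. By compactness, there are therefore $\kappa,p_0>0$ such that any mixture of the regular actions of a mode on which all tests are at most $\kappa$ gives probability at least $p_0$ to each of these actions. Choose an integer
$$H>\max\{\gamma/(1-\gamma),\ 2(2B+B'+2)/\kappa\}.$$
Let the integer $\bar r\ge1$ be an upper bound on the stage payoffs. It can be chosen independently of $\Lambda$. Let $m$ be the number of modes plus one, and put $\Lambda=8n^2m\bar r$. Assume $\epsilon\le1$. A player can play $\bot$ forever, so $v_i(q)\ge-\epsilon$. Write $\bar v=\sup_{i,q}v_i(q)\le\bar r$.

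*Step 1: each state selects a block.* Call the sets $A^k$ and $A^\bot=\{(\bot,\dots,\bot)\}$ *blocks*. At a profile outside all blocks, some player receives one of the two penalties in (2). Indeed, an unpenalized regular action puts the profile in a block, and an unpenalized test causes all opponents to be penalized.

Let $\theta$ be the probability under $f(q)$ of a profile outside all blocks. Summing over the players gives $-n\le n\bar r-\Lambda\theta$, so $\theta\le1/(4nm)$. Some block $A^k$ thus has probability at least $1/(2m)$. A profile in which only player $i$ leaves this block lies outside all blocks. By independence, player $i$ leaves it with probability at most $2m\theta\le1/(2n)$. Consequently,
$$\pi_i:=\Pr(a_{-i}\in A^k_{-i})\ge1/2.$$
Call $q$ idle if $k=\bot$ and active otherwise. For an active state, let $\alpha$ be $f(q)$ conditioned on $A^k$.

*Step 2: idle states.* For $a_i\ne\bot$ we have $V_i(q,a_i)\le\bar r-\Lambda/2\le-1$. By (1), such an action has probability at most $\epsilon$. This gives the stated formula for $v(q)$. Applying (1) to $\bot$, which has probability at least $1/2$, also gives
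$$v_i(q)\le\gamma\bar v+\epsilon. \tag{3}$$
The last assertion of the lemma follows.

*Step 3: all regular actions are used.* Let $q$ be active. By (1), some regular action of its mode has value at least $v_i(q)-\epsilon$. Hence
$$v_i(q)\le B-2\Lambda(1-\pi_i)+\gamma\bar v+\epsilon. \tag{4}$$
Together with (3), this gives $\bar v\le B'$. Player $i$ may also play a test $g$ and then $\bot$ forever, so
$$v_i(q)\ge\pi_i\big(\varphi_i(\alpha_{-i})+Hg(\alpha_{-i})\big)-\Lambda(1-\pi_i)-\epsilon. \tag{5}$$
From (4) and (5) we get $\pi_iHg(\alpha_{-i})\le2B+B'+2$, and so $g(\alpha_{-i})\le\kappa$. Every regular action of the mode therefore has probability at least $p_0$ under $\alpha$, and at least $p_0/2$ under $f(q)$. By (1),
$$V_i(q,a_i)=v_i(q)+O(\epsilon)\qquad(a_i\in A_i^k). \tag{6}$$

*Step 4: the anchor.* Put $D=\max\{\bar v-1,0\}$. Applying (6) to the anchor gives
$$v_i(q)\le\pi_i\varphi_i(\alpha_{-i})-(2\Lambda-\gamma)(1-\pi_i)+\gamma D+O(\epsilon). \tag{7}$$
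Comparing with (5), we obtain, for every test $g$,
$$\pi_iHg(\alpha_{-i})+(\Lambda-\gamma)(1-\pi_i)\le\gamma D+O(\epsilon). \tag{8}$$
The test $\varphi_i-1$ yields $\pi_i\varphi_i\le1+\gamma D/H+O(\epsilon)$. Then (7) gives
$$v_i(q)\le1+\gamma(1+1/H)D+O(\epsilon).$$
By (3), idle states obey the same bound. Since $\gamma(1+1/H)<1$, it follows that $D=O(\epsilon)$.

Now (8) with $g=0$ gives $1-\pi_i=O(\epsilon)$ for every $i$, and (8) with the other tests completes (a). Inequality (5) with $g=0$ and inequality (7) give (b). Finally,
$$V_i(q,a_i)=\varphi_i(\alpha_{-i})-\gamma\psi_i(a_i,\alpha_{-i})+\gamma w_i(q,a_i,\alpha_{-i})+O(\epsilon),$$
so (6) and (b) give (c). □

From now on, $H$ and $\Lambda$ are chosen as in Lemma 3.

**Lemma 4.** *Consider an SP$\epsilon$E of the game (2).*

*(a) Let $\ell$ be an affine function with $O(1)$ coefficients and $\ell(0)\ge0$. Suppose that $\ell(v(q))\ge-O(\epsilon)$ at all active states. Then $\ell\ge-O(\epsilon)$ at all points $v(q)$ and $w(q,a)$. Moreover, $\ell(v(q))\ge(1-\gamma)\ell(0)-O(\epsilon)$ at idle states.*

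*(b) Suppose that, for a constant $\theta\in(0,1)$, the payoff of every active state is within $O(\epsilon)$ of $\{\mathbf 1\}\cup[0,1-\theta]^n$. Let $q$ be active in mode $k$, and let $a\in A^k$ have a component $a_i$ with $\psi_i(a_i,\cdot)\equiv1$. Then $w(q,a)=\mathbf 1+O(\epsilon)$.*

**Proof.** (a) Let $z=\inf_q\ell(v(q))$. At an idle state, Lemma 3 gives
$$\ell(v(q))\ge(1-\gamma)\ell(0)+\gamma z-O(\epsilon).$$
Hence $z\ge\min\{0,\gamma z\}-O(\epsilon)$, so $z\ge-O(\epsilon)$. Both claims follow.

(b) Payoffs are at most $1+O(\epsilon)$, and the probabilities in $\alpha$ are bounded below. Lemma 3(c) therefore gives $w_i(q,a)=1+O(\epsilon)$. For any other coordinate $j$, apply (a) to $\ell(w)=(1-w_i)-\theta(1-w_j)$. □

**Lemma 5.** *Let $\mathcal F$ be a family of maps of $\mathbb R^s$ with Lipschitz constant at most $1/2$, and let $Z$ be a nonempty bounded set with $Z=\bigcup_{F\in\mathcal F}F(Z)$. Let $X\ne\emptyset$ satisfy $\mathrm{dist}(F(x),X)\le\eta$ for all $x\in X$ and $F\in\mathcal F$. Then $\mathrm{dist}(z,X)\le2\eta$ for all $z\in Z$.*

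**Proof.** Let $D=\sup_{z\in Z}\mathrm{dist}(z,X)$, which is finite. Writing $z=F(z')$ with $z'\in Z$ gives $D\le D/2+\eta$. □

We now return to $\Gamma_d$.

**Lemma 6.** *The game $\Gamma_d$ has a deterministic SPE with payoff $\mathbf 1$ whose continuation payoffs can be covered by $O(\eta^{-d})$ hypercubes of side $\eta$, for every $\eta\in(0,1]$.*

**Proof.** Use $q_\bot$ and the pairs (mode, $x$) with $x\in C^s$, keeping the countably many that are reachable from (top, $0$). In each pair, the players use the admissible profile in which all copies $x^i$ equal $x$.

If all players choose the same branch $\beta$, move to a pair whose loss $\lambda$ equals $\mu^\beta(x)$. Such a pair exists because $0\in C$, $F_b(C^n)\subseteq C^n$ and $C=h_0(C)\cup h_1(C)$. After any other profile of regular actions of the mode, move to (top, $0$). After all remaining profiles, move to $q_\bot$.

The opponents match a player's branch with probability $p^{n-1}$, so the requirements are met and Lemma 2 applies. The payoffs lie in the union of a scaled copy of $C^n$, $n$ scaled copies of $C$, and two points. □

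**Lemma 7.** *Consider a deterministic SP$\epsilon$E of $\Gamma_d$ that has an active state. Let $u(q)$ be the loss of $v(q)$, and put $x(q)=u(q)-L_0\mathbf 1$ for main states. Then a main state exists, and every main state $q$ has two properties:*

*(a) $x^i=x(q)+O(\epsilon)$ for every player $i$;*

*(b) for each $b\in\{0,1\}$, there is a main state $q'$ with $x(q')=F_b(x(q))+O(\epsilon)$.*

**Proof.** By Lemma 3, the following holds up to $O(\epsilon)$. A top state has loss $0$. All loss coordinates of a main state lie in level $0$, and those of a comparison state $(j,b)$ lie in level $j$. All loss coordinates of an idle state are at least $(1-\gamma)/\delta=2L$.

*From averages to successors.* Let $q$ be active. By Lemma 4(b), every regular profile that contains an anchor or a coding action leads to a top state. Each branch has probability $p+O(\epsilon)$. Thus, for every player $i$ and branch $\beta$, Lemma 3(c) becomes
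$$\sum_{a:\ a_i=\beta}u_i(\tau(q,a))=\mu_i^\beta(x^i)+O(\epsilon), \tag{9}$$
where $a$ ranges over profiles of branches.

The right side is within $O(\epsilon)$ of $[L,2L-1]$. Two successors that are not top, or a single idle successor, would contribute at least $2L-O(\epsilon)$. Therefore exactly one term of (9) comes from a state that is not top, and that state is a main or comparison state.

Fix $\beta$, and let $a$ be the profile singled out in this way for $i=1$. For every other player $i$, the same profile must be the one singled out in the sum for $(i,a_i)$. Hence $q'=\tau(q,a)$ satisfies
$$a_1=\beta,\qquad u_i(q')=\mu_i^{a_i}(x^i)+O(\epsilon)\quad\text{for all } i. \tag{10}$$
The levels are separated, so the targets of all branches $a_i$ have the same level, namely that of $q'$.

In particular, every active state has a top successor, and every top state has a main successor. A main state therefore exists.

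*Comparison states.* Let $\omega(q)=\max_iu_i(q)-\min_iu_i(q)$. In a comparison state, $u_i(q)=L_j+h_b(x^i)+O(\epsilon)$. By (10), it has a comparison successor with $u_i(q')=L_j+x^i+O(\epsilon)$. Thus $\omega(q)\le\rho\,\omega(q')+O(\epsilon)$. Taking suprema shows that $\omega=O(\epsilon)$ on all comparison states.

*Main states.* Link $j$ is the only branch whose target has level $j$. By (10), some comparison state has loss $(L_j+x_j^i)_i+O(\epsilon)$. The numbers $x_j^1,\dots,x_j^n$ therefore agree up to $O(\epsilon)$. Lemma 3(b) gives $x_j(q)=x_j^j+O(\epsilon)$, which proves (a).

For (b), apply (10) to move $b$. Every $a_i$ is then a move, and $a_1=b$. The maps $F_0$ and $F_1$ differ only in their first coordinate, so the other players' choices of move do not matter. By (a), $x(q')=F_b(x(q))+O(\epsilon)$. □

**Proof of Theorem 2.** The main mode has $O(n)$ actions and tests per player, and each of the other $2n+1$ modes has a bounded number. Part 1 follows from Lemma 6 and from Lemma 3 with $\epsilon\to0$. Part 3 follows from Lemmas 1 and 6, by choosing one continuation payoff in each occupied hypercube.

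For part 2, Lemma 3 provides an active state. Let $X=\{x(q):q\text{ is main}\}$. The maps $F_b$ are 1-Lipschitz, and their $n$-fold compositions are the $2^n$ contractions
$$x\mapsto\big(h_{b_1}(x_1),\dots,h_{b_n}(x_n)\big).$$
Applying Lemma 7(b) $n$ times, and then Lemma 5, shows that every point of $C^n$ is within $O(\epsilon)$ of $X$.

By Lemmas 3(a) and 7(a), the mixed action of any single player determines $x(q)$ up to $O(\epsilon)$. If that player uses $J$ mixed actions, then $J$ hypercubes of side $O(\epsilon)$ cover $C^n$. Hence $J=\Omega(\epsilon^{-d})$. □

## 6. Extensions

### 6.1. Public correlation

The proof of Lemma 7 uses gaps in the payoff set, which public lotteries would fill. We now replace the gaps by curvature and match the second part of Theorem 1.

**Theorem 3.** *For every $n\ge2$ and $\gamma\in(0,1)$, there are a game with $O(n)$ actions per player and constants $c,\epsilon_0>0$ such that:*

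1. *$\mathbf 1$ is an SPE payoff under public correlation;*
2. *for $0<\epsilon\le\epsilon_0$, in every correlated SP$\epsilon$E that pays some player more than $\epsilon/(1-\gamma)$, each player uses at least $c\,\epsilon^{-(n-1)/2}$ different mixed actions.*

We treat $n\ge3$ and $n=2$ separately. Both games have the form (2), with two modes, *top* and *main*, that differ only in their promises. The top promise is $\mathbf 1$. Each game comes with a family $\mathcal F$ of contractions of ratio $1/2$ such that $Z=[1,2]^{n-1}$ satisfies $Z=\bigcup_{F\in\mathcal F}F(Z)$. We prove part 1 and the following property of every correlated SP$\epsilon$E.

**(P)** *Each active state $q$ has a parameter $x(q)\in Z$, determined up to $O(\epsilon)$ by the mixed action of any single player. For every $F\in\mathcal F$, there is a main state $q'$ with $x(q')=F(x(q))+O(\sqrt\epsilon)$.*

Property (P) implies part 2. Indeed, Lemma 3 provides an active state, and Lemma 5 shows that the parameters are $O(\sqrt\epsilon)$-dense in $Z$. Covering $Z$ at this scale takes $\Omega(\epsilon^{-(n-1)/2})$ hypercubes.

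### 6.2. Three or more players

Put $\delta=1/(4n)$ and $p=1/(2n+1)$. For $x\in Z$ and $a\in\{1,2\}^n$, define
$$S(x)=\big(\delta(2-x_1),\dots,\delta(2-x_{n-1}),\,1-\delta|x|^2\big),\qquad F_a(x)=\Big(\frac{x_j+a_j}{2}\Big)_{j<n}.$$
Then $S(x)\in[0,1-\delta]^n$. The family $\mathcal F$ consists of the maps $F_a$.

The regular actions are two branches $1,2$, coding actions $e_1,\dots,e_{n-1}$, and the anchor. Here we put $x^i=(\alpha_i(e_j)/p)_{j<n}$. Player $i$ tests that
$$\alpha_{i+1}(1)=\alpha_{i+1}(2)=p,\qquad x^{i+1}\in Z,\qquad x^{i+1}=x^{i+2}.$$
An admissible profile therefore has full support and codes a common $x\in Z$. The main promise is $S(x)$. The requirement is $1$ for the anchor and the coding actions. For a branch $a_i$, it is
$$\psi_i(a_i,\cdot)=1-p^{n-1}\sum_{a_{-i}\in\{1,2\}^{n-1}}\big(1-S_i(F_a(x))\big).$$

These expressions are polynomials of degree at most two in $x$. To make them functions of $\alpha_{-i}$, replace each linear monomial $x_j$ by $x_j^{i+1}$ and each square $x_j^2$ by $x_j^{i+1}x_j^{i+2}$. Since $n\ge3$, the result is affine in each opponent's mixed action.

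**Lemma 8.** *This game satisfies part 1 of Theorem 3 and property (P).*

**Proof.** Start in a top state with any parameter in $Z$. From a state with parameter $x$, let a profile $a$ of branches lead to the main state with parameter $F_a(x)$. Let the other regular profiles lead to the initial state. Lemma 2 gives part 1.

Now let $q$ be an active state of an SP$\epsilon$E. By Lemma 3(a), all copies $x^i$ are within $O(\epsilon)$ of one point $x=x(q)\in Z$. By Lemma 4(b), $w(q,a)=\mathbf 1+O(\epsilon)$ for every regular profile $a\notin\{1,2\}^n$. Lemma 3(c) then gives, for each $i$ and each branch $a_i$,
$$\sum_{a_{-i}\in\{1,2\}^{n-1}}\big(w_i(q,a)-S_i(F_a(x))\big)=O(\epsilon). \tag{11}$$

For $s\in Z$, consider the affine function
$$\ell_s(w)=\frac{1-w_n}{\delta}-2\sum_{j<n}s_j\Big(2-\frac{w_j}{\delta}\Big)+|s|^2.$$
Direct substitution gives
$$\ell_s(S(z))=|z-s|^2,\qquad \ell_s(\mathbf 1)\ge1,\qquad \ell_s(0)=4n+\sum_{j<n}(s_j^2-4s_j)\ge4.$$
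By Lemma 4(a), $\ell_s\ge-O(\epsilon)$ at the payoffs of all states and lotteries. It is bounded below by a positive constant at top and idle states.

The coefficient of $w_i$ in $\ell_{F_a(x)}$ depends on $a$ only through $a_i$. Multiply (11) by this coefficient and sum over $i$ and $a_i$. Since $\ell_{F_a(x)}(S(F_a(x)))=0$, we obtain
$$\sum_{a\in\{1,2\}^n}\ell_{F_a(x)}(w(q,a))=O(\epsilon).$$
Every term is at least $-O(\epsilon)$, so every term is $O(\epsilon)$. Each lottery $\tau(q,a)$ in this sum therefore contains a state $q'$ with $\ell_{F_a(x)}(v(q'))\le O(\epsilon)$. This state must be main, and $|x(q')-F_a(x)|^2=O(\epsilon)$. □

### 6.3. Two players

With two players, nobody can compare the mixed actions of two opponents. The curvature must come from the continuation payoffs themselves.

Put $\delta=1/8$ and $p=1/10$. The family $\mathcal F$ consists of $F_b(x)=(b-x)/2$ for $b\in\{4,5\}$. Player 1 has the regular actions $\star,t,4,5$, and Player 2 has $\star,t,e$. Define
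$$x=\alpha_2(t)/p,\qquad y=(\alpha_1(5)-\alpha_1(4))/p.$$
Player 1 tests that $\alpha_2(e)=p$ and $1\le x\le2$. Player 2 tests that $\alpha_1(t)=p$, that $\alpha_1(b)=p(by-1)$ for $b=4,5$, and that $1/2\le y\le1$. Admissible profiles have full support. The main promise is $(\delta x,\,1-\delta y)$. Apart from the anchors, the requirements are
$$\begin{aligned}
\psi_1(t,\alpha_2)&=\alpha_2(\star)+2p, &\qquad \psi_1(b,\alpha_2)&=\alpha_2(\star)+p\delta F_b(x),\\
\psi_2(t,\alpha_1)&=\alpha_1(\star)+py, & \psi_2(e,\alpha_1)&=1-4p\delta y.
\end{aligned}$$

**Lemma 9.** *This game satisfies part 1 of Theorem 3 and property (P).*

**Proof.** For part 1, use states with $y=1/x$ and the following continuation payoffs.

| | $\star$ | $t$ | $e$ |
|---|---|---|---|
| $\star$ | $\mathbf 1$ | $\mathbf 1$ | $\mathbf 1$ |
| $t$ | $\mathbf 1$ | $(y,y)$ | $\mathbf 1$ |
| $b\in\{4,5\}$ | $\mathbf 1$ | $(0,0)$ | $\big(\delta F_b(x),\,1-\delta/F_b(x)\big)$ |

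The entry $\mathbf 1$ is the initial top state, and $(0,0)$ is $q_\bot$. The entry $(y,y)$ is a lottery between these two. The last entry is the main state with parameter $F_b(x)$. The requirements hold because $xy=1$ and $(by-1)/F_b(x)=2y$. Lemma 2 applies.

Now let $q$ be an active state of an SP$\epsilon$E. After a change of size $O(\epsilon)$, its parameters $(x,y)$ lie in $[1,2]\times[1/2,1]$. Put $x(q)=x$, and write $w(a)$ for $w(q,a)$. Lemma 4(b), with $\theta=1/16$, gives $w=\mathbf 1+O(\epsilon)$ in the anchor row and the anchor column. Up to $O(\epsilon)$, Lemma 3(c) then reads
$$\begin{aligned}
x\,w_1(t,t)+w_1(t,e)&=2, &\qquad w_2(t,t)+\sum_b(by-1)w_2(b,t)&=y,\\
x\,w_1(b,t)+w_1(b,e)&=\delta F_b(x), & 1-w_2(t,e)+\sum_b(by-1)(1-w_2(b,e))&=4\delta y.
\end{aligned}\tag{12}$$

All payoffs lie within $O(\epsilon)$ of $[0,1]$. The first line of (12) thus gives $w_1(t,t)\ge1/x-O(\epsilon)$ and $w_2(t,t)\le y+O(\epsilon)$. Lemma 4(a) applies to $\ell(w)=w_2-w_1$, since this function is zero at $0$ and $\mathbf 1$ and is at least $5/8$ at admissible main promises. Hence
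$$y\ge1/x-O(\epsilon)\quad\text{at every active state.} \tag{13}$$

For $s\in[1,2]$, put
$$\ell_s(w)=\frac{1-w_2}{\delta}+\frac{w_1}{\delta s^2}-\frac2s .$$
Then $\ell_s(0)\ge6$, $\ell_s(\mathbf 1)\ge1$, and
$$\ell_s(\delta x,1-\delta y)=\Big(y-\frac1x\Big)+\frac{(x-s)^2}{xs^2}. \tag{14}$$
By (13) and Lemma 4(a), $\ell_s\ge-O(\epsilon)$ at the payoffs of all states and lotteries. It is bounded below by a positive constant at top and idle states.

Let $s_b=F_b(x)$. The second line of (12) gives
$$w_1(b,e)\le\delta s_b+O(\epsilon),\qquad \sum_b(by-1)(1-w_2(b,e))\le4\delta y+O(\epsilon).$$
Using the identity $by-1=2ys_b+(xy-1)$, we obtain
$$\sum_b(by-1)\,\ell_{s_b}(w(b,e))\le4y-\sum_b\frac{by-1}{s_b}+O(\epsilon)=-(xy-1)\sum_b\frac1{s_b}+O(\epsilon).$$

The weights $by-1$ lie in $[1,4]$, and each term on the left is at least $-O(\epsilon)$. Together with (13), this yields $xy=1+O(\epsilon)$ and $\ell_{s_b}(w(b,e))=O(\epsilon)$ for both values of $b$.

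The first conclusion shows that either player's mixed action determines $x$ up to $O(\epsilon)$. By the second, the lottery that follows $(b,e)$ contains a state $q'$ with $\ell_{s_b}(v(q'))\le O(\epsilon)$. This state is main. Applying (13) and (14) at $q'$ gives $x(q')=s_b+O(\sqrt\epsilon)$. □

Lemmas 8 and 9 complete the proof of Theorem 3.

## 7. Consequences for computing methods

Table 2 compares our bounds with the hypercube construction of [2].

**Table 2.** Worst-case number of states, with the game and $\gamma$ fixed and $\epsilon\to0$.

| Setting | Hypercube bound [2] | Optimal order |
|---|---|---|
| Without public correlation | $O(\epsilon^{-n})$ | $\Theta(\epsilon^{-n})$ |
| With public correlation | $O(\epsilon^{-n})$ | $\Theta(\epsilon^{-(n-1)/2})$ |

The payoff guarantee in [2] is one-sided: given a target $\tilde v$, the automaton must pay each player $i$ at least $\tilde v_i-\epsilon$. Our lower bounds apply to this guarantee with $\tilde v=\mathbf 1$. They remain valid if only a fixed positive fraction of the best equilibrium welfare is required. They do not concern the task of finding just some equilibrium, for which one state playing a stage-game equilibrium suffices.

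For rational $\gamma$, the game $\Gamma_n$ and the games of Section 6 have rational payoffs. An algorithm that serves every SPE payoff and lists the states of its output therefore needs time $\Omega(\epsilon^{-n})$ on a fixed input game, or $\Omega(\epsilon^{-(n-1)/2})$ with public correlation. When $n$ is unrestricted, no such algorithm is polynomial in the size of the payoff table and $1/\epsilon$, even for $\gamma=1/2$. This conclusion needs no complexity assumption. It carries over to Markov chain games and stochastic games, which include repeated games as the case of one environment state.

## 8. Conclusion and future work

We determined the worst-case growth of subgame-perfect $\epsilon$-equilibrium automata as $\epsilon$ tends to zero. Without public correlation, the exponent of the hypercube method is optimal. With public correlation, it can be lowered from $n$ to $(n-1)/2$, and no further.

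Several questions remain. Our games depend on $\gamma$, and we have not determined the optimal dependence of the constants on $1-\gamma$. The games also rely on exact equalities between payoffs, so generic games might need fewer states. Finally, our bounds concern explicit states. They do not cover strategies stored as programs, or automata with privately randomized transitions, and it would be interesting to know how much such representations can save.
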